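\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}

\title{\LARGE \bf Perfect Confidentiality at Flooding Speed: Approximate Average Consensus Against Small Coalitions on Sparse, Robust Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-theoretically confidential consensus algorithms for time-varying directed graphs hide the initial values under masks that cancel in an exact sum. Exact sums can be exponentially slower than flooding. We show that they can be avoided. Consider $N$ labeled agents with bounded initial values and in-degrees at most $\Delta$, and suppose that flooding takes at most $D$ steps after any $f$ agents are removed. These parameters are known, and agents can address messages to labels, but no sender learns which messages arrive. We give an algorithm that estimates the average to relative accuracy $\varepsilon$ in $4D$ steps, with any desired constant success probability. Any $f$ honest-but-curious agents learn nothing beyond the average and their own values. For fixed $f$, messages have $\mathrm{poly}(D,\Delta,\log N,1/\varepsilon)$ bits. No trusted party, pre-shared key or computational assumption is used. The method also gives exact confidential max-consensus on integers. In the same communication model, we prove that exact summation requires time multiplied by message size to be $\Omega(N)$, even with bounded in-degree and logarithmic $D$. The same lower bound holds for coarse confidential averaging against one agent if the honest agents are only guaranteed to be weakly connected.
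\end{abstract}

\section{Introduction}

Average consensus lets $N$ agents compute the mean of their initial values by talking only to their neighbors. It is a building block of distributed estimation, control and optimization.

When links are directed and change over time, the usual tool is push-sum \cite{KDG}. If a small error is acceptable, the agents can instead encode their values as random variables and flood the minimum \cite{MS,CL}. Flooding is insensitive to duplicates, needs no out-degrees, and ends as soon as every agent has influenced every other. Both methods reveal information about an agent's value to its neighbors.

Several remedies are available. Differentially private consensus perturbs the states at some cost in accuracy \cite{HMD}. Correlated noise \cite{MM} and state decomposition \cite{Wang} preserve accuracy on undirected graphs. Homomorphic encryption \cite{RGW} relies on computational assumptions. Unconditional confidentiality has been obtained by modular masking, on undirected graphs by Gupta, Katz and Chopra \cite{GKC} and on time-varying directed graphs by Gao and Wang \cite{GW}. Leakage benchmarks for nonlinear aggregates appear in \cite{YGHL}. In distributed computing, Parter and Yogev \cite{PY} make general algorithms perfectly private against one node, on a fixed bidirectional graph. Damg{\aa}rd et al.\ \cite{DRTY} study secure message transmission in dynamic networks, without aiming at communication sublinear in $N$.

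Modular masks cancel only if every masked value is counted exactly once, so they cannot be combined with the flooding shortcut. Gao and Wang run push-sum after masking, and their bound on the convergence time is exponential in $N$. They also point out a trade-off between confidentiality and convergence time. Replacing push-sum does not remove the difficulty, since exact aggregation can be slow on directed networks of small diameter \cite{KO}. This raises a basic question: can a time-varying directed network reach a confidential agreement about as fast as it can spread one bit?

This paper shows that it can, under explicit conditions, and that the connectivity condition of \cite{GW} is not enough. Throughout, labeled agents address messages to labels and are not told which ones are delivered.
\begin{enumerate}
\item Suppose the values lie in a known interval, in-degrees are at most $\Delta$, and flooding takes at most $D$ steps after the removal of any $f$ agents, with $N,f,D,\Delta$ known. Then the average can be approximated in $4D$ steps with perfect confidentiality against any $f$ agents (Theorems \ref{thm:conv} and \ref{thm:conf}). For fixed $f$, $\Delta$, accuracy and success probability, and $D=O(\log N)$, messages have $O(\log^{f+5}N)$ bits.
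\item Under the same network assumptions, the maximum of $\beta$-bit integers can be computed exactly and with perfect confidentiality in $O(\beta D\log(f+1))$ steps, with messages of the same order (Theorem \ref{thm:max}).
\item On such networks, even the parity of the initial values needs $k$ steps of $B$-bit messages with $kB=\Omega(N)$, for fixed $f$ (Theorem \ref{thm:parity}). Algorithms that sum modular masked values are therefore exponentially more expensive than ours in the worst case.
\item If the honest agents are only guaranteed to be weakly connected, every algorithm with constant accuracy and constant leakage to one agent needs $kB=\Omega(N)$, even with in-degree $4$ and logarithmic diameter (Theorem \ref{thm:weak}).
\end{enumerate}
To our knowledge, these are the first unconditionally confidential consensus algorithms for unknown time-varying directed graphs in which time and message size are both polylogarithmic in $N$ on sparse, well-connected networks.

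The main idea is that a small coalition receives few messages per step. Pads that are independent in small groups, and renewed at every step, therefore hide everything it receives. Such pads span a space of small dimension, so a short header records how the network has mixed them, however often each was duplicated. The values are then encoded so that the multiplicities do not affect the distribution of the decrypted result.

Several ingredients are borrowed. The encoding adapts the exponential sketch of \cite{MS}, and the requirement that an approximation reveal no more than the exact answer comes from \cite{FIM}. Keys are distributed with cover-free families, known from key predistribution \cite{MP} and replacement path coverings \cite{WY}. Additive pads for in-network aggregation appear in \cite{CMT}, coefficient headers in \cite{CWJ}, and homomorphic encryption for a limited number of ciphertexts in \cite{AAPS}. The lower bounds use set disjointness in the spirit of \cite{KO}, and the cut-and-paste identity of \cite{BJKS}.

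Our algorithm does not dominate that of \cite{GW}. Theirs tolerates coalitions of any size, needs weaker connectivity and converges geometrically. Ours needs no out-degrees and sends finitely many bits per message, but its error decays as $1/\sqrt{k}$ and its message size grows exponentially with $f$.

\section{Preliminaries and Problem Formulation}

\subsection{Graph Representation}

The agents form the set $\mathcal V=\{1,\dots,N\}$ and operate in synchronous steps $k=0,1,\dots$. As in \cite{GW}, $(j,i)\in\mathcal E(k)$ means that there is a link from $i$ to $j$ at step $k$, and $\mathcal N_i^{in}(k)$ is the set of in-neighbors of $i$. There are no self-loops. The graph sequence is arbitrary but does not depend on the agents' values or random choices.

At each step, agent $i$ may address a message to each label $j$. The message reaches $j$, and only $j$, if $(j,i)\in\mathcal E(k)$. Otherwise it is lost, and the sender is not told. An agent that knows a set containing its out-neighbors need only address that set. Agents have independent private randomness and share no secrets at the start.

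A \emph{journey} from $i$ to $j$ starting at step $k$ is a sequence $i=i_0,\dots,i_D=j$ such that, for each $t<D$, either $i_{t+1}=i_t$ or $(i_{t+1},i_t)\in\mathcal E(k+t)$.

\begin{Assumption}\label{as:deg}
Every agent has at most $\Delta$ in-neighbors at every step.
\end{Assumption}

\begin{Assumption}\label{as:flood}
For every $\A\subset\mathcal V$ with $|\A|\le f$, all $i,j\notin\A$ and every $k$, some journey from $i$ to $j$ starting at step $k$ avoids $\A$.
\end{Assumption}

\begin{Assumption}\label{as:know}
Each agent knows its label and the parameters $N,f,D,\Delta$, where $f\ge1$ and $N\ge 2f+1$.
\end{Assumption}

To \emph{flood} an item means that every agent holding it repeats it to everybody for $D$ steps. By Assumption \ref{as:flood} with $\A=\emptyset$, all agents then hold it.

\subsection{The Conventional Flooding Estimator}

For average consensus, agent $i$ holds $x_i\in[a,b]$, where $a<b$ are known. Write $\bar x$ for the average, and put
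$$\xi_i=\frac{x_i-a}{b-a},\qquad \bar\xi=\frac1N\sum_i\xi_i\in[0,1].$$
The following is a one-bit version of the method of \cite{MS}.

\medskip
\noindent\textbf{Algorithm 0: The conventional flooding estimator}
\begin{enumerate}
\item Agent $i$ becomes \emph{active} with probability $1-e^{-\xi_i/N}$.
\item The active agents flood a flag.
\end{enumerate}
\medskip

No flag appears with probability $e^{-\bar\xi}$. Hence $O(\varepsilon^{-2})$ parallel runs estimate $\bar\xi$ to within $\varepsilon$ with constant probability. The method is not confidential: in the first step, the out-neighbors of $i$ see a bit whose distribution depends on $x_i$.

\subsection{Problem Formulation}

A \emph{coalition} $\A$ is a set of agents that follow the algorithm and pool what they see. The other agents are \emph{honest}. The \emph{view} of $\A$ consists of its initial values, its random choices and all messages it ever receives.

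\begin{Definition}\label{def:conf}
An algorithm for a function $F$ of the initial values is \emph{$f$-confidential} if the following holds for every admissible graph sequence and every coalition $\A$ with $|\A|\le f$. Whenever $x$ and $x'$ agree on $\A$ and $F(x)=F(x')$, the view of $\A$ has the same distribution under $x$ and $x'$.
\end{Definition}

For the average, this is the indistinguishability required in \cite[Definition 2]{GW}, imposed for all honest agents at once. Since it holds for each fixed sequence, the coalition may know the whole topology.

\section{The Confidentiality Algorithm and Performance Analysis}

\subsection{Confidential Average Consensus Algorithm}

We first fix some public data that do not depend on the graph sequence.

\begin{Lemma}\label{lem:cover}
Let $\nu=f+D+1$ and
$$C=\Big\lceil \nu(\nu+1)\tbinom{\nu}{f}\ln(N+1)\Big\rceil .$$
There are sets $U_1,\dots,U_C\subset\mathcal V$ with the following property. For all disjoint $\A,S\subset\mathcal V$ with $|\A|\le f$ and $|S|\le D+1$, some $c$ satisfies $\A\subset U_c$ and $S\cap U_c=\emptyset$.
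\end{Lemma}

{\it Proof}: Put each agent in each $U_c$ independently with probability $p=f/\nu$. A given $c$ serves a given pair $(\A,S)$ with probability at least $\rho=p^f(1-p)^{D+1}$. The number $\binom{\nu}{f}\rho$ is the largest of the $\nu+1$ probabilities of a binomial distribution with mean $f$. Thus $1/\rho\le(\nu+1)\binom{\nu}{f}$. There are at most $(N+1)^\nu$ pairs, so the expected number of unserved pairs is less than $(N+1)^\nu e^{-\rho C}\le1$. \hfill$\blacksquare$

Choose a prime $q$ with $(\Delta+1)^D<q\le2(\Delta+1)^D$, and let $\F$ be the field with $q$ elements. At most $(\Delta+1)^D$ journeys with a given starting step end at a given agent, and every agent starts one of them. Hence $q>N\ge3$. In particular, $q\ge5$ and the labels are distinct in $\F$.

Put $M=f\Delta$. The agents in $\mathcal L=\{1,\dots,f+1\}$ are called \emph{leaders}. They are not trusted. Algorithm 1 takes one element $z_i\in\F$ from each agent and has four phases of $D$ steps each.

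\medskip
\noindent\textbf{Algorithm 1: Encrypted flooding}
\begin{enumerate}
\item \emph{Keys.} For each $c$ with $\ell\notin U_c$, leader $\ell$ creates a \emph{bundle} $(\ell,c)$. It contains the following independent uniform items:
\begin{itemize}
\item polynomials $\kappa_{\ell,c,t}$ over $\F$ of degree less than $M$, for $t=0,\dots,D-1$;
\item elements $\pi_{\ell,c,\ell'}\in\F$, for $\ell'\in\mathcal L\setminus\{\ell\}$.
\end{itemize}
For $D$ steps, every agent holding a bundle $(\ell,c)$ addresses it to all $j\notin U_c$. Let $\K_i$ be the set of indices $(\ell,c)$ of the bundles that $i$ then holds.

\item \emph{Mixing.} Let $\kappa$ be the vector of all coefficients of all the polynomials. Agent $i$ knows the vector $e_{i,t}$ defined by the identity
\begin{equation}\label{eq:pad}
\langle e_{i,t},\kappa\rangle=\sum_{(\ell,c)\in\K_i}\kappa_{\ell,c,t}(i),
\end{equation}
and it can evaluate the right-hand side. It starts with \emph{payload} $y_i(0)=z_i$ and \emph{header} $h_i(0)=0$. At step $t=0,\dots,D-1$ of this phase it sends to everybody
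$$\hat y_i(t)=y_i(t)+\langle e_{i,t},\kappa\rangle,\quad \hat h_i(t)=h_i(t)+e_{i,t}.$$
It then updates
\begin{align*}
y_i(t+1)&=y_i(t)+\textstyle\sum_j\hat y_j(t),\\
h_i(t+1)&=h_i(t)+\textstyle\sum_j\hat h_j(t),
\end{align*}
where $j$ ranges over its current in-neighbors.

\item \emph{Sharing.} Agent $1$ floods $h=h_1(D)$, and every leader $\ell$ floods the index set $\K_\ell$. Let $h^{\ell}$ and $\kappa^{\ell}$ be the parts of $h$ and $\kappa$ that belong to the bundles created by $\ell$. Leader $\ell$ computes its \emph{share}
$$\sigma_\ell=\mathbf 1[\ell=1]\,y_1(D)-\langle h^{\ell},\kappa^{\ell}\rangle .$$
For distinct leaders $\ell,\ell'$, both compute the \emph{pair key}
$$\pi_{\ell\ell'}=\sum_{c:\,(\ell,c)\in\K_{\ell'}}\pi_{\ell,c,\ell'} .$$

\item \emph{Opening.} Every leader $\ell$ floods
$$\hat\sigma_\ell=\sigma_\ell+\sum_{\ell'\ne\ell}(\pi_{\ell\ell'}-\pi_{\ell'\ell}).$$
Every agent outputs $Z=\sum_{\ell\in\mathcal L}\hat\sigma_\ell$.
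\end{enumerate}

\medskip
\noindent\textbf{Algorithm 2: Confidential average consensus}

\noindent Time is divided into epochs of $4D$ steps. In each epoch the agents perform $r$ independent runs of the following in parallel.
\begin{enumerate}
\item Agent $i$ becomes active with probability $1-e^{-\xi_i/N}$. If it is active, it draws $z_i$ uniformly from $\F$. Otherwise it sets $z_i=0$.
\item The agents run Algorithm 1 on $z$, with fresh bundles.
\end{enumerate}
At the end of an epoch, let $\hat p$ be the fraction of all runs so far with $Z=0$. Let $\hat\theta$ be the point of $[1/e,1]$ nearest to $(q\hat p-1)/(q-1)$. Every agent sets its estimate to
$$\hat x=a-(b-a)\ln\hat\theta .$$

\begin{Remark}
Only the key phase sends different messages to different agents. The other three phases use local broadcast. The sets $\K_i$ and all headers depend only on the graph sequence.
\end{Remark}

\subsection{Convergence Analysis}

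Let $\lambda_i$ be the number of journeys from $i$ to agent $1$ that start at the first step of the mixing phase. These numbers depend only on the graph sequence, and
\begin{equation}\label{eq:lambda}
\lambda_i\ge1,\qquad \sum_i\lambda_i\le(\Delta+1)^D<q .
\end{equation}

\begin{Lemma}\label{lem:correct}
Under Assumptions \ref{as:deg}--\ref{as:know}, Algorithm 1 gives $Z=\sum_\ell\sigma_\ell=\sum_i\lambda_iz_i$. Its messages have at most
\begin{equation}\label{eq:B0}
B_0=O\big(f^2CD^2\Delta\log(\Delta+1)\big)
\end{equation}
bits. For fixed $f$, this is $O(D^{f+4}\Delta\log(\Delta+1)\log N)$.
\end{Lemma}

{\it Proof}: Put $s_i(t)=y_i(t)-\langle h_i(t),\kappa\rangle$. Adding a pad together with its header leaves this difference unchanged. Hence $s_i(0)=z_i$ and
$$s_i(t+1)=s_i(t)+\sum_js_j(t),$$
with $j$ ranging over the current in-neighbors of $i$. Expanding the recursion gives $s_1(D)=\sum_i\lambda_iz_i$. The shares sum to $y_1(D)-\langle h,\kappa\rangle=s_1(D)$, and the pair keys cancel in $Z$.

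There are at most $(f+1)C$ bundles, each with $DM+f$ field elements. A header is as long as $\kappa$, and an index set takes $(f+1)C$ bits. Every message therefore fits in $O(f^2CD\Delta)$ field elements, each of $O(D\log(\Delta+1))$ bits. \hfill$\blacksquare$

The multiplicities $\lambda_i$ can be very uneven. The next lemma shows that the encoding is insensitive to them.

\begin{Lemma}\label{lem:enc}
Let $S\subset\mathcal V$ and $\theta_S=\exp(-\sum_{i\in S}\xi_i/N)$. In a run of Algorithm 2, $\sum_{i\in S}\lambda_iz_i$ has distribution
$$\theta_S\,\delta_0+(1-\theta_S)\,\mathrm{Unif}(\F),$$
where $\delta_0$ is the point mass at $0$.
\end{Lemma}

{\it Proof}: With probability $\theta_S$, no agent of $S$ is active and the sum is $0$. Now condition on any nonempty set of active agents in $S$. By (\ref{eq:lambda}), each $\lambda_i$ is nonzero in $\F$. The sum thus contains a uniform term independent of the others, so it is uniform. \hfill$\blacksquare$

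\begin{Theorem}\label{thm:conv}
Under Assumptions \ref{as:deg}--\ref{as:know}, with initial values in $[a,b]$, Algorithm 2 uses messages of at most $rB_0$ bits. After $4Dm$ steps, all agents hold the same estimate $\hat x$, and for every $\varepsilon>0$,
$$\Pr\big[\,|\hat x-\bar x|>\varepsilon(b-a)\,\big]\le2e^{-rm\varepsilon^2/8}.$$
In particular, $r=\lceil8\varepsilon^{-2}\ln(2/\eta)\rceil$ gives relative accuracy $\varepsilon$ in $4D$ steps with probability at least $1-\eta$. For every $r\ge1$, the estimates converge to $\bar x$ almost surely.
\end{Theorem}

{\it Proof}: Let $\theta=e^{-\bar\xi}\in[1/e,1]$. By Lemmas \ref{lem:correct} and \ref{lem:enc}, the runs give $Z=0$ independently with probability $p=\theta+(1-\theta)/q$. Thus $\theta=(qp-1)/(q-1)$. The logarithm is $e$-Lipschitz on $[1/e,1]$, and $q\ge5$, so
$$\frac{|\hat x-\bar x|}{b-a}=|\ln\hat\theta-\ln\theta|\le\frac{eq}{q-1}\,|\hat p-p|\le4|\hat p-p| .$$
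Hoeffding's inequality for the $rm$ runs gives the stated bound. The Borel--Cantelli lemma gives almost sure convergence. \hfill$\blacksquare$

\subsection{Confidentiality Analysis}

Fix a graph sequence satisfying Assumptions \ref{as:deg}--\ref{as:know} and a coalition $\A$ with $|\A|\le f$. At least one leader is honest. Let $\K_\A=\bigcup_{j\in\A}\K_j$.

\begin{Lemma}\label{lem:key}
For every honest leader $\ell$ and every honest agent $i$, there is a $c$ with $(\ell,c)\in\K_i\setminus\K_\A$.
\end{Lemma}

{\it Proof}: Take a journey from $\ell$ to $i$ that starts with the key phase and avoids $\A$. Let $S$ be its set of agents, so that $|S|\le D+1$. Choose $c$ by Lemma \ref{lem:cover}. Since $S\cap U_c=\emptyset$, the bundle $(\ell,c)$ exists and travels along the journey to $i$. Its creator is honest, and it is never addressed to a member of $U_c\supset\A$. \hfill$\blacksquare$

The next lemma is the core of the argument. It holds although the number of honest payloads may be far larger than the number of key symbols.

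\begin{Lemma}\label{lem:view}
Fix the input $z$ of Algorithm 1, and let $W$ be the view of $\A$ in the first three phases.
\begin{enumerate}
\item[(i)] The distribution of $W$ depends on $z$ only through $z_\A=(z_j)_{j\in\A}$.
\item[(ii)] Given $W$ and $\kappa$, the pair keys of the ordered pairs of honest leaders are independent and uniform. The other pair keys, and the shares of the leaders in $\A$, are functions of $W$.
\end{enumerate}
\end{Lemma}

{\it Proof}: (i) Let $R_t$ be the set of honest agents that have a link into $\A$ at step $t$ of the mixing phase. By Assumption \ref{as:deg}, $|R_t|\le f\Delta=M$. Apart from data determined by the graph sequence, $W$ consists of
\begin{itemize}
\item the inputs $z_\A$;
\item the bundles indexed by $\K_\A$;
\item the payloads $\hat y_i(t)$, for $i\in R_t$ and $0\le t<D$.
\end{itemize}
Messages between members of $\A$ can be computed from these. The bundles are uniform whatever $z$ is. It suffices to show that, given these bundles, the listed payloads are independent and uniform.

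Fix $t$. Condition on the bundles in $\K_\A$ and on all polynomials with time index less than $t$. This fixes all earlier payloads and every $y_i(t)$. By (\ref{eq:pad}), the vector $(\hat y_i(t))_{i\in R_t}$ is then a constant plus
\begin{equation}\label{eq:map}
\Big(\sum_{(\ell,c)\in\K_i\setminus\K_\A}\kappa_{\ell,c,t}(i)\Big)_{i\in R_t}.
\end{equation}
This is a linear function of polynomials that are still independent and uniform.

We claim that this function is onto $\F^{R_t}$. Given $i\in R_t$, pick $(\ell,c)\in\K_i\setminus\K_\A$ by Lemma \ref{lem:key}. As $|R_t|\le M$, some polynomial of degree less than $M$ equals $1$ at $i$ and vanishes on the rest of $R_t$. Assign it to $\kappa_{\ell,c,t}$ and set all other polynomials to zero. Then (\ref{eq:map}) is the $i$-th unit vector, which proves the claim.

So (\ref{eq:map}) is uniform under the conditioning. The payloads received at step $t$ are therefore uniform and independent of the coalition's bundles and of all earlier payloads. Induction on $t$ proves (i).

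(ii) Let $\ell\ne\ell'$ be honest leaders. By Lemma \ref{lem:key}, $\pi_{\ell\ell'}$ has a summand $\pi_{\ell,c,\ell'}$ from a bundle outside $\K_\A$. This summand is independent of $(W,\kappa)$ and occurs in no other pair key. This proves the first statement. Each leader computes its own share and pair keys from its own view, which proves the second. \hfill$\blacksquare$

\begin{Lemma}\label{lem:open}
The distribution of the entire view of $\A$ in Algorithm 1 depends on the input $z$ only through $z_\A$ and $Z=\sum_i\lambda_iz_i$.
\end{Lemma}

{\it Proof}: Condition on $W$ and $\kappa$. This fixes all shares, all pair keys that involve $\A$, and $\hat\sigma_\ell$ for every leader $\ell\in\A$. The remaining pair keys add to the vector of honest $\hat\sigma_\ell$ a linear image of a uniform vector, by Lemma \ref{lem:view}(ii). That image is the space of all vectors with coordinate sum zero, since $\pi_{\ell\ell'}$ adds to coordinate $\ell$ what it subtracts from coordinate $\ell'$.

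Hence the honest $\hat\sigma_\ell$ are uniform subject to
$$\sum_{\ell\in\mathcal L\setminus\A}\hat\sigma_\ell=Z-\sum_{\ell\in\mathcal L\cap\A}\hat\sigma_\ell .$$
This conditional distribution is determined by $W$ and $Z$. The opening phase transmits nothing else, so Lemma \ref{lem:view}(i) completes the proof. \hfill$\blacksquare$

\begin{Theorem}\label{thm:conf}
Under Assumptions \ref{as:deg}--\ref{as:know}, with initial values in $[a,b]$, Algorithm 2 is $f$-confidential for the average. This holds for every $r$ and over the infinite time horizon.
\end{Theorem}

{\it Proof}: Consider one run. The coalition's values and random choices determine $z_\A$. The sum $Z'=\sum_{i\notin\A}\lambda_iz_i$ is independent of these choices. By Lemma \ref{lem:enc}, its distribution depends on the initial values only through $\sum_{i\notin\A}x_i$.

By Lemma \ref{lem:open}, the conditional distribution of the rest of the view, given the coalition's encoding choices and $z$, depends only on $z_\A$ and $Z'$. So the view of one run has the same distribution under any $x,x'$ that agree on $\A$ and have the same sum. The runs are independent, so the same holds for the whole sequence of runs. \hfill$\blacksquare$

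\begin{Remark}
The proofs of Lemmas \ref{lem:view} and \ref{lem:open} do not use the fact that all mixing weights equal $1$. They apply to any linear iteration over $\F$ whose weights depend only on the graph sequence and are known to the receivers. The first three phases thus give an unconditionally secure, linearly homomorphic encryption of such iterations.
\end{Remark}

\subsection{Confidential Max-Consensus}

The shares need not be opened directly. We use the theorem of Ben-Or, Goldwasser and Wigderson \cite{BGW}, in the following form (see also \cite{AL}). Let $2f+1<q$ parties be joined by private channels. They can evaluate an arithmetic circuit over $\F$ of size $s$ and multiplicative depth $d$ in $O(d+1)$ rounds, each party sending $O(s)$ field elements to each other party. The distribution of the view of any $f$ honest-but-curious parties is determined by their inputs and the output.

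\begin{Theorem}\label{thm:max}
Under Assumptions \ref{as:deg}--\ref{as:know}, the maximum of initial values in $\{0,\dots,2^\beta-1\}$ can be computed at all agents, without error, by an $f$-confidential algorithm. It takes $O(\beta D\log(f+1))$ steps and uses messages of $O(B_0)$ bits.
\end{Theorem}

{\it Proof}: We first compute the OR of bits $z_i\in\{0,1\}$. Run the first three phases of Algorithm 1 with $2f+1$ leaders, taking each $\pi_{\ell,c,\ell'}$ to be a vector of $O(f)$ field elements. Lemmas \ref{lem:key} and \ref{lem:view} hold with the same proofs. By (\ref{eq:lambda}), $\sum_\ell\sigma_\ell=\sum_i\lambda_iz_i$ is nonzero in $\F$ exactly when the OR is $1$.

Each leader draws a uniform nonzero $g_\ell\in\F$. The leaders then evaluate
$$G=\Big(\sum_\ell\sigma_\ell\Big)\prod_\ell g_\ell$$
by the protocol of \cite{BGW}, and flood $G$. The circuit has size $O(f)$ and depth $O(\log(f+1))$. To send a protocol message from $\ell$ to $\ell'$, leader $\ell$ adds unused coordinates of $\pi_{\ell\ell'}$ and floods the result. Each round takes $D$ steps.

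By Lemma \ref{lem:view}(ii), the floods between honest leaders are uniform and independent of the rest of the view. The remaining protocol view has a distribution determined by $G$ and by the inputs of the leaders in $\A$. Their shares are functions of $W$. Given $W$, $\kappa$ and the coalition's $g_\ell$, the value $G$ is $0$ if the OR is $0$, and is uniform on $\F\setminus\{0\}$ otherwise, because some leader is honest. By Lemma \ref{lem:view}(i), the distribution of the whole view depends only on $z_\A$ and the OR.

Now find the maximum by binary search, using $\beta$ independent OR computations on bits $\mathbf 1[x_i\ge\tau]$. All thresholds $\tau$ and all answers are determined by the maximum, so the algorithm is $f$-confidential.

Finally, Assumption \ref{as:flood} forces $\Delta D>f$, since otherwise a coalition could contain all in-neighbors of an agent during $D$ steps. The $O(f^2)$ extra elements in a bundle are thus $O(DM)$. These elements, and the $O(f^3)$ elements flooded by the leaders, are absorbed in (\ref{eq:B0}). \hfill$\blacksquare$

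\subsection{Lower Bounds}

We now show that neither the approximation in Theorem \ref{thm:conv} nor the strengthened connectivity assumption can simply be dropped. Both bounds apply to all randomized algorithms in the model of Section II-A, and both use graphs that are constant in time.

In \emph{set disjointness}, Alice holds $I\subset\{1,\dots,n\}$, Bob holds $J\subset\{1,\dots,n\}$, and they must decide whether $I\cap J=\emptyset$. Every public-coin protocol with error at most $1/3$ exchanges $\Omega(n)$ bits \cite{KS,Raz}. We need two standard consequences.

\begin{Lemma}\label{lem:disj}
For every $\gamma>0$ there is $c_\gamma>0$ such that the following hold for large $n$, for public-coin protocols that exchange at most $c_\gamma n$ bits and in which Alice outputs a bit.
\begin{enumerate}
\item[(i)] No such protocol has its acceptance probabilities on all disjoint pairs separated by a gap $\gamma$ from those on all intersecting pairs.
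\item[(ii)] There are distributions $\mu_0$ on disjoint pairs and $\mu_1$ on intersecting pairs under which the acceptance probabilities of every such protocol differ by at most $\gamma$.
\end{enumerate}
\end{Lemma}

{\it Proof}: A protocol violating (i) solves disjointness after $O(\gamma^{-2})$ repetitions. For (ii), consider a finite zero-sum game. One player picks a deterministic protocol, and the other picks one intersecting and one disjoint pair. The payoff is the difference of the two outputs. By (i), the value is less than $\gamma$. Take $\mu_1,\mu_0$ to be the marginals of an optimal strategy of the second player. Negating the output gives the bound for the other sign. \hfill$\blacksquare$

Below, $n=2^d$. An \emph{in-tree} is a complete binary tree with $n$ numbered leaves and links directed toward the root.

\begin{Theorem}\label{thm:parity}
Fix $f$, and let $N=n+(f+1)(4n-1)$, $\Delta=3(f+1)$ and $D=d+3$. Suppose an algorithm with $B$-bit messages, confidential or not, gives each agent the parity of binary initial values after $k$ steps with probability at least $0.9$, on every graph sequence satisfying Assumptions \ref{as:deg} and \ref{as:flood}. Then $kB=\Omega(N)$.
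\end{Theorem}

{\it Proof}: Take two in-trees whose roots have links to a hub. Replace each of these vertices by $f+1$ agents, and each link by all links between the corresponding agents. Add $n$ sources $v_1,\dots,v_n$. Give every hub agent a link to every other agent. Source $v_i$ has links to the agents at leaf $i$ of the first tree if $i\notin I$, and to those at leaf $i$ of the second tree if $i\notin J$.

If $I\cap J=\emptyset$, both assumptions hold. Indeed, removing $f$ agents leaves an agent at every tree vertex and at the hub, and every source has links into some tree.

Alice and Bob draw the sources' values uniformly with public coins, and set all other values to $0$. They also draw all random choices publicly. Alice simulates the first tree and Bob the second, and both simulate the sources and the hub agents. They exchange only the messages from the roots to the hub agents, which costs $O(f^2kB)$ bits. Alice accepts if a fixed hub agent outputs the true parity.

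If $I\cap J=\emptyset$, she accepts with probability at least $0.9$. If $i\in I\cap J$, no message of $v_i$ is ever delivered. The output is then independent of its value, so she accepts with probability at most $1/2$. Lemma \ref{lem:disj}(i) gives $kB=\Omega(n)$. \hfill$\blacksquare$

\begin{Remark}
An exact average determines the parity. So does a routine that finds the sum modulo $1$ of arbitrary values with error less than $1/4$, when it is applied to values in $\{0,1/2\}$. Thus masking modulo $1$ and then summing, as in \cite{GKC,GW}, cannot be made fast in this model, even if only a coarse average is wanted.
\end{Remark}

In \cite{GW}, a link between honest agents protects them whatever its direction. The next theorem shows that weak connectivity of the honest agents is not enough for a fast algorithm. We write $\TV$ for total variation distance.

\begin{Theorem}\label{thm:weak}
Let $N=7n-2$. Consider all strongly connected directed graphs on $N$ agents that have in-degrees at most $4$ and diameter at most $d+3$, and that remain weakly connected when any one agent is removed. Suppose an algorithm with $B$-bit messages has the following properties after $k$ steps, on each such graph and for initial values in $\{0,1\}$.
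\begin{enumerate}
\item[(a)] Each agent's estimate is within $1/4$ of the average with probability at least $0.9$.
\item[(b)] For each single agent, two initial vectors with the same sum and the same value at that agent give views at $\TV$ distance at most $1/4$.
\end{enumerate}
Then $kB=\Omega(N)$.
\end{Theorem}

{\it Proof}: Take three in-trees $\T_1,\T_2,\T_3$, sources $v_1,\dots,v_n$ and an agent $o$. Add the following links:
\begin{itemize}
\item from the roots of $\T_1$ and $\T_2$ to $o$;
\item from the root of $\T_3$ to the root of $\T_2$;
\item from $o$ to every other agent;
\item from $v_i$ to leaf $i$ of $\T_1$ if $i\in I$, and to leaf $i$ of $\T_2$ otherwise;
\item from $v_i$ to leaf $i$ of $\T_3$ if $i\in J$.
\end{itemize}
The degree and diameter conditions always hold. Removing an agent other than $o$ leaves the graph weakly connected, through $o$. If $i\in I\cap J$, then $v_i$ joins $\T_1$ to $\T_3$, so removing $o$ also leaves it weakly connected. Hence (a) and (b) apply whenever $I$ and $J$ intersect.

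For $\alpha,\alpha'\in\{0,1\}$, let $x^{\alpha\alpha'}$ assign $\alpha$ to the agents of $\T_1$, $\alpha'$ to those of $\T_2$, and $0$ to all others. The vectors $x^{01}$ and $x^{10}$ have the same sum. The average of $x^{00}$ is $0$, and that of $x^{11}$ exceeds $1/2$ when $n\ge4$.

Alice and Bob can simulate $k$ steps with public coins and $O(kB)$ bits. Alice runs $\T_1$ and $\T_2$, Bob runs $\T_3$, and both run $o$ and the sources. They exchange only the messages on the three links that leave the roots. Alice thereby learns the view of $o$.

Take $\gamma=0.01$, and suppose that this simulation uses at most $c_\gamma n$ bits. For $j=0,1$, let $P_j^{\alpha\alpha'}$ be the joint distribution of $I$ and the view of $o$, when $(I,J)\sim\mu_j$ and the initial vector is $x^{\alpha\alpha'}$. Alice can apply any test to this pair, so Lemma \ref{lem:disj}(ii) gives
$$\TV(P_0^{\alpha\alpha'},P_1^{\alpha\alpha'})\le0.01 .$$
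By (b), $\TV(P_1^{01},P_1^{10})\le0.25$. By (a), $\TV(P_1^{00},P_1^{11})\ge0.8$. Therefore
\begin{equation}\label{eq:tv}
\TV(P_0^{01},P_0^{10})\le0.27,\qquad \TV(P_0^{00},P_0^{11})\ge0.78 .
\end{equation}

Under $\mu_0$, no link joins $\mathcal V_1=\T_1\cup\{v_i:i\in I\}$ to the set $\mathcal V_2$ of the remaining agents other than $o$. The links inside $\mathcal V_1$ do not depend on $J$. Fix $I$, the random choices $\omega$ of $o$, and a candidate list $\tau$ of messages received by $o$. These determine everything that $o$ sends. Agent $o$ receives $\tau$ exactly when each of $\mathcal V_1$ and $\mathcal V_2$, fed with those transmissions, produces its part of $\tau$. The two sides use independent randomness, so
$$\Pr[\tau\mid I,\omega]=\phi_\alpha(I,\omega,\tau)\,\psi_{\alpha'}(I,\omega,\tau),$$
where $\psi_{\alpha'}$ includes the average over $J$ given $I$.

Let $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$. The factorization gives
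$$\mathrm{BC}(P_0^{00},P_0^{11})=\mathbb E\sum_\tau\sqrt{\phi_0\phi_1\psi_0\psi_1}=\mathrm{BC}(P_0^{01},P_0^{10}).$$
Recall that $1-\mathrm{BC}\le\TV\le\sqrt{1-\mathrm{BC}^2}$. By the first inequality in (\ref{eq:tv}), the common value above is at least $0.73$. Hence
$$\TV(P_0^{00},P_0^{11})\le\sqrt{1-0.73^2}<0.69,$$
which contradicts the second inequality in (\ref{eq:tv}). The simulation must therefore use more than $c_\gamma n$ bits. \hfill$\blacksquare$

\begin{Remark}
On the graphs of Theorem \ref{thm:weak}, Algorithm 0 meets (a) in $d+3$ steps with messages of $O(1)$ bits. The exponential gap is thus caused by confidentiality alone. Both lower bounds use the fact that senders do not know which messages are delivered. They make no claim about agents that know their out-degrees.
\end{Remark}

\section{Results Validation}

We report no simulations. Instead, we give an example on which Algorithm 2 can be compared analytically with push-sum, the iteration underlying \cite{GW}, even though push-sum is given the out-degrees.

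Take a complete binary tree of height $d\ge1$. Replace each vertex by $f+1$ agents, and link the agents of adjacent vertices in both directions. Assumptions \ref{as:deg} and \ref{as:flood} hold with $\Delta=3(f+1)$ and $D=2d$. For fixed $f$, Algorithm 2 reaches any fixed accuracy, with any fixed success probability, in $8d=O(\log N)$ steps with messages of $O(\log^{f+5}N)$ bits.

Now run unmasked push-sum, in which agent $i$ starts from $(s_i,w_i)=(x_i,1)$, splits both numbers equally among itself and its $d_i$ out-neighbors, and estimates $s_i/w_i$. Give the value $0$ to the $L=(N-f-1)/2$ agents of the left subtree and $1$ to all others. The average exceeds $1/2$.

The vector $(d_i+1)_i$ is invariant under the iteration, so $0\le s_i\le w_i\le d_i+1$ at all times. Each link therefore carries at most one unit of $s$ or $w$ per step. Only $(f+1)^2$ links enter the left subtree, and as many leave it. While $(f+1)^2k\le L/5$, this subtree holds at most $L/5$ of $s$ and at least $4L/5$ of $w$. Some agent's estimate is then at most $1/4$. So push-sum needs $\Omega(N)$ steps to reach accuracy $1/4$.

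\section{Conclusions}

For labeled agents on time-varying directed graphs with small in-degree and fast, robust flooding, perfect confidentiality against a fixed number of agents is compatible with approximate averaging at flooding speed and with short messages. The same method gives exact max-consensus on integers. When senders do not know which messages arrive, exact summation needs linear communication in the worst case, and so does confidential averaging under weak connectivity alone. We do not know whether the exponential dependence on $f$ is necessary, or whether the bound on the in-degree can be removed.

\end{document}
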